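# CONDITION-FREE WELL-BEHAVIOR FOR SOLVING NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wozniakowski proved that Newton iteration for $F(x;d)=0$ is well-behaved near a simple zero if the evaluation of $F$ is: perturbing the result and the data by $O(\zeta)$, where $\zeta$ is the precision, leaves a residual $O(\zeta^2)$. We show that the constant in this residual can grow like the square of the condition number, and we give methods whose constants depend only on the dimensions and on smoothness bounds. The main method searches a cube and makes no assumption on the zeros. It uses computed derivatives with respect to $x$ and $d$, and exact rational arithmetic outside the evaluations. For analytic $F$ in fixed dimension its cost is polylogarithmic in $1/\zeta$. If only function values are available, a randomized method needs polylogarithmically many for an analytic $F$ with a topologically robust zero. Deterministic methods then need order $\zeta^{1-N}$ values in the worst case for $N\ge2$ real equations. The residual order $\zeta^2$ is optimal.

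## 1. INTRODUCTION

A solver for $N$ equations $F(x;d)=0$ with data $d$ sees $F$ only through a subroutine which commits rounding errors. A good subroutine returns nearly the exact value at nearly the given arguments, and a good solver should lose nothing more. Wozniakowski (1975) calls an iteration *well-behaved* if its late iterates satisfy $F(x+\delta x;d+\delta d)=O(\zeta^2)$ for some $\delta x,\delta d$ of relative size $O(\zeta)$. Theorem 5.1 of that paper states that Newton iteration is well-behaved if the evaluation of $F$ is. It requires a simple zero $\alpha$ and a close starting point. Both the admissible $\zeta$ and the constant in $O(\zeta^2)$ depend on $F_x'(\alpha;d)^{-1}$.

Later analyses of Newton-type iterations with errors include Ypma (1983), Dennis and Walker (1984), Tisseur (2001), and Brisebarre, Carrino, Mary and Riccietti (2026). They bound the norm of the error or of the residual near a zero with nonsingular Jacobian. A residual of norm $O(\zeta)$ is much weaker than well-behavior, since it may point in a direction which no small change of $x$ and $d$ can produce. Structured bounds are known for special problems, notably linear systems (Skeel (1980)). We know of no result for general systems with constants independent of the condition number.

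In this paper we remove that dependence. We keep Wozniakowski's assumption on the evaluation and normalize $F$ by bounds on its size, its derivative and the Lipschitz constant of the derivative (Section 2). Section 3 defines uniform well-behavior. It shows that Newton iteration can lack this property when $\|F_x'^{-1}\|$ is a power of $1/\zeta$ just above $\zeta^{-1/3}$. Section 4 repairs Newton iteration in working precision, using a computed $F_d'$. For zeros away from the origin, the repair gives residual exactly zero up to $\|F_x'^{-1}\|$ of order $\zeta^{-1/2}$.

Section 5 contains the main result, Theorem 5.1. From computed values of $F$, $F_x'$ and $F_d'$ it finds a uniformly well-behaved solution whenever $F$ has a zero in a given cube. The zero may be multiple or nonisolated, and no starting point is needed. For analytic $F$ in fixed dimension, both the number of evaluations and the number of bit operations are polylogarithmic in $1/\zeta$. For holomorphic $F$ which can also be evaluated at neighboring data, no derivatives are needed.

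Section 6 treats methods which see only values of $F$ at the given data. Under topological assumptions we give a deterministic method using $O(\zeta^{1-N})$ values, $N\ge2$, and a randomized method using polylogarithmically many for analytic $F$. Section 7 proves that the deterministic count and the residual order $\zeta^2$ are optimal.

The methods of Sections 5 and 6 use exact arithmetic outside the subroutine, and their cost grows exponentially with $N$. In Section 6 we bound only the number of evaluations.

## 2. COMPUTED VALUES

Let $x\in\mathbb R^N$, $d\in\mathbb R^m$ and $F(x;d)\in\mathbb R^N$. A complex system is treated as a real one of twice the size. Vector norms are Euclidean, matrix norms are spectral, and $B$ denotes a closed unit ball. We seek zeros in a cube $X=x^c+[-1,1]^N$ with rational center, and write $\xi=x-x^c$.

Wozniakowski's assumption on the subroutine is

$$\mathrm{fl}\,F(x;d)=(I+\Delta F)\,F(x+\Delta x;\,d+\Delta d),\tag{2.1}$$

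where $\|\Delta F\|\le K_F\zeta$, $\|\Delta x\|\le K_x\zeta\|x\|$ and $\|\Delta d\|\le K_d\zeta\|d\|$.

We collect the perturbations into one parameter $u=(U,v)\in\mathbb R^{N\times N}\times\mathbb R^m$, with $\|u\|^2=\|U\|_F^2+\|v\|^2$, and put

$$\Phi(x,u)=F(x+Ux;\ d+\|d\|v).\tag{2.2}$$

Let $\varepsilon$ be the least power of two not below $(1+K_F+2K_x+K_d)\zeta$. Any $x\in X$ can be rounded and passed to the subroutine. The total displacement of $x$ is then $Ux$ with $\|U\|_F\le(1+2K_x)\zeta$. Hence the *computed value at $x$* has the form

$$g=(I+E)\,\Phi(x,u),\qquad \|E\|\le\varepsilon,\quad\|u\|\le\varepsilon.\tag{2.3}$$

Here $E$ and $u$ may depend arbitrarily on $x$ and on the earlier calls.

We assume throughout that, on $X\times\{\|u\|\le\sqrt\varepsilon\}$,

$$\|\Phi\|\le1,\qquad\|D\Phi\|\le1,\qquad D\Phi\text{ has Lipschitz constant }1.\tag{2.4}$$

If $F$ has a Lipschitz derivative near $X\times\{d\}$ and $\varepsilon$ is small, this is achieved by dividing $F$ by a known smoothness bound. The division does not affect (2.3), and the bound involves no inverse of a Jacobian.

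Let $f(x)=\Phi(x,0)=F(x;d)$ and $A(x)=\Phi_u'(x,0)$. Then

$$\|\Phi(x,u)-f(x)-A(x)u\|\le\tfrac12\|u\|^2,\qquad AA^T=\|x\|^2F_x'F_x'^T+\|d\|^2F_d'F_d'^T.\tag{2.5}$$

In Sections 4 and 5 we also assume computed derivatives $\tilde J,\tilde A$ with

$$\|\tilde J(x)-f'(x)\|\le K_A\varepsilon,\qquad\|\tilde A(x)-A(x)\|\le K_A\varepsilon,\tag{2.6}$$

where $K_A$ is a known integer. This is Wozniakowski's assumption on $F_x'$, extended to $F_d'$.

Unless stated otherwise, the constants in the $O$ notation and the meaning of "$\varepsilon$ is small" depend only on $N$, $m$ and $K_A$.

## 3. UNIFORM WELL-BEHAVIOR

**Definition 3.1**

A point $x\in X$ is a *$(K,C)$-solution* if $\|\Phi(x,u)\|\le C\varepsilon^2$ for some $u$ with $\|u\|\le K\varepsilon$. A method is *uniformly well-behaved* on a class of problems if it returns a $(K,C)$-solution with the same $K,C$ for the whole class and all small $\varepsilon$. ∎

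Thus a $(K,C)$-solution satisfies

$$\|F(x+\delta x;d+\delta d)\|\le C\varepsilon^2,\qquad\|\delta x\|\le K\varepsilon\|x\|,\quad\|\delta d\|\le K\varepsilon\|d\|.$$

A $(K,0)$-solution is close to an exact zero for nearby data. Rounding the result adds only $O(\zeta)$ to the relative size of $\delta x$.

For $c\ge0$ define the convex set

$$V_c(x)=f(x)+\varepsilon A(x)B+(\varepsilon\|f(x)\|+c\varepsilon^2)B.$$

**Lemma 3.1**

(i) Every computed value $g$ at $x$ lies in $V_2(x)$. In particular, $\|g-f(x)\|\le2\varepsilon+2\varepsilon^2$.

(ii) If $0\in V_c(x)$ and $(c+2)\varepsilon\le1$, then $x$ is a $(1,c+3)$-solution.

**Proof**

Since $\|\Phi(x,u)\|\le\|f(x)\|+\varepsilon$, (2.3) and (2.5) give $\|g-f-Au\|\le\varepsilon\|f\|+\frac32\varepsilon^2$. This proves (i).

In case (ii) there is $u$ with $\|u\|\le\varepsilon$ and $\|f+Au\|\le\varepsilon\|f\|+c\varepsilon^2$. Hence $(1-\varepsilon)\|f\|\le\varepsilon+c\varepsilon^2$, so $\|f\|\le2\varepsilon$. Then $\|f+Au\|\le(c+2)\varepsilon^2$, and (2.5) completes the proof. ∎

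The slack $\varepsilon^2/2$ in (i) lets us truncate computed values to $O(\log(1/\varepsilon))$ bits.

**Lemma 3.2**

Let $s>0$ be the $N$th singular value of $A(x)$. Suppose that $\|u\|+t\le\sqrt\varepsilon$ and

$$\|\Phi(x,u)\|+(\|u\|+t)\,t\le st.$$

Then $\Phi(x,u+w)=0$ for some $\|w\|\le t$. In particular, if $s\ge(K+C+1)\varepsilon$ and $(K+1)^2\varepsilon\le1$, a $(K,C)$-solution $x$ is a $(K+1,0)$-solution.

**Proof**

Let $A^+$ be the right inverse of $A=A(x)$ with norm $1/s$. For $\|w\|\le t$,

$$\|\Phi(x,u+w)-\Phi(x,u)-Aw\|\le(\|u\|+t)t.$$

So $w\mapsto A^+(Aw-\Phi(x,u+w))$ maps $tB$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(x,u+w)=0$. For the last statement take $t=\varepsilon$. ∎

**Example 3.1. Newton iteration is not uniformly well-behaved**

Let $x^c=(2,2)^T$, $d=1$, $\sigma=\varepsilon^\beta$ with $\frac13<\beta<\frac12$, and

$$F(x;d)=\big(\sigma\xi_1-(d-1),\ \ \sigma\xi_2+\xi_1^2\big)^T.$$

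Division by an absolute constant gives (2.4). The zero $\xi=0$ is simple, its condition number is of order $1/\sigma$, and exact Newton iteration reaches it in two steps.

Let the only error be $\Delta d=-\varepsilon$ when $\xi_1\ge0$ and $\Delta d=\varepsilon$ otherwise. A Newton step gives $\xi_1^+=\Delta d/\sigma$ and $F_2(x^+)=(\xi_1^+-\xi_1)^2$. So $\xi_1$ alternates between $\pm\rho$, where $\rho=\varepsilon/\sigma$, and $F_2=4\rho^2$ from the second iterate on.

The component $F_2$ does not depend on $d$. For fixed $K$, a perturbation $\|\delta x\|\le K\varepsilon\|x\|$ changes it by $O(\varepsilon\sigma+\varepsilon\rho)=o(\rho^2)$. Hence, for small $\varepsilon$, every admissible perturbation leaves a residual of at least $3\varepsilon^2/\sigma^2$. ∎

## 4. SIMPLE ZEROS IN WORKING PRECISION

In Example 3.1 each step reacts to the noise in the first equation and thereby spoils the second. The remedy is to stop correcting each component of the residual when it reaches its own noise level. We start from a point with residual $O(\varepsilon)$, such as Newton iteration supplies (see Tisseur (2001)).

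**Algorithm 4.1**

(i) Compute $\tilde J(x_0)$. Compute the left singular vectors $q_i$ and singular values $s_1\ge\dots\ge s_N$ of $\tilde A(x_0)$.

(ii) Put $t_k=2^{1-k}$, $\ \Pi_k=\sum_{s_i\le t_k}q_iq_i^T$ and $y_0=0$.

(iii) For $k=0,1,\dots$, as long as $\Pi_k\ne0$: compute a value $g_k$ at $x_k=x_0-y_k$, solve $\tilde J(x_0)z_k=\Pi_kg_k$, and set $y_{k+1}=y_k+z_k$.

(iv) Return $x_\ell=x_0-y_\ell$, where $\ell$ is the first index with $\Pi_\ell=0$. ∎

The difference $x_0-y_k$ is rounded only for the call, which (2.3) covers, and at the end.

We assume the usual backward stability of the linear algebra. The computed singular vectors are within $O(\varepsilon)$ of an orthonormal basis, which we denote by $q_i$. The $q_i,s_i$ belong exactly to a matrix $A_0$ with $\|A_0-A(x_0)\|=O(\varepsilon)$. With $J=f'(x_0)$, the computed quantities satisfy

$$\begin{gathered}(J+E_k)z_k=h_k,\qquad \|E_k\|=O(\varepsilon),\qquad\|h_k-\Pi_kg_k\|=O(\varepsilon\|g_k\|),\\ \|y_{k+1}-y_k-z_k\|\le\varepsilon\|y_k+z_k\|.\end{gathered}\tag{4.1}$$

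**Theorem 4.1**

Assume (2.6), the preceding rounding bounds, and $\|x\|\ge1$ on $X$. Let $\|f(x_0)\|\le b\varepsilon$, let $\sigma$ be the least singular value of $J$, and let $x_0+(\sigma/16)B\subset X$. There are $c,K>0$, depending only on $N,m,K_A,b$, with the following property. If $\varepsilon\le c\sigma^2$, then Algorithm 4.1 returns a $(K,0)$-solution after at most $\log_2(8/\sigma)$ steps.

**Proof**

We have $\sigma\le1$ and $A(x_0)A(x_0)^T\succeq JJ^T$. For small $c$ it follows that $\sigma/2\le s_N\le s_1\le2$. Hence $\Pi_0=I$ and $t_k\ge\sigma/4$ for $k\le\ell$, which bounds $\ell$.

We prove by induction that

$$\|y_k\|\le\sigma/16,\qquad\|\Pi_kf(x_k)\|\le L\varepsilon t_k.\tag{4.2}$$

The constant $L\ge b$ is fixed below, and $c$ is chosen after $L$. The $O$ constants do not depend on $L$. The case $k=0$ is clear.

Suppose that (4.2) holds up to $k<\ell$. Then $\|f(x_k)\|\le\sigma$, $\|A(x_k)-A_0\|\le\sigma/8$ and $\|\Pi_kA_0\|\le t_k$. Lemma 3.1(i) gives $\|g_k\|=O(\sigma)$ and $\|\Pi_k(g_k-f(x_k))\|=O(\varepsilon t_k)$. Therefore

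$$h_k=\Pi_kf(x_k)+O(\varepsilon t_k),\qquad\|z_k\|\le2\|h_k\|/\sigma\le2(L+O(1))\varepsilon t_k/\sigma\le\sigma.$$

The rounding error in $y_{k+1}$ is thus $O(\varepsilon\sigma)=O(\varepsilon t_k)$. Summing over all steps so far,

$$\|y_{k+1}\|\le8(L+O(1))\varepsilon/\sigma\le\sigma/16.$$

Consequently $f(x_{k+1})=f(x_k)-\bar J(y_{k+1}-y_k)$, where $\bar J$ is a mean of Jacobians and $\|\bar J-J\|\le\sigma/16$. Moreover $\|(J+E_k-\bar J)z_k\|\le\|h_k\|/4$. From (4.1) we obtain

$$f(x_{k+1})=(I-\Pi_k)f(x_k)+e_k,\qquad\|e_k\|\le(L/4+C_1)\varepsilon t_k,\tag{4.3}$$

with $C_1=O(1)$. Take $L=\max(b,4C_1)$, so that $\|e_k\|\le L\varepsilon t_{k+1}$. Since $\Pi_{k+1}(I-\Pi_k)=0$, the induction is complete.

Fix $i$ and let $j$ be the last index with $s_i\le t_j$. By (4.3), $q_i^Tf(x_\ell)=\sum_{k=j}^{\ell-1}q_i^Te_k$, so

$$|q_i^Tf(x_\ell)|\le2L\varepsilon t_{j+1}\le2L\varepsilon s_i.$$

Hence $f(x_\ell)+A_0u=0$ for some $u$ with $\|u\|\le t:=2L\sqrt N\varepsilon$. By (2.5), $\|\Phi(x_\ell,u)\|\le\sigma t/8+t^2/2$. The $N$th singular value of $A(x_\ell)$ is at least $15\sigma/16$. For small $c$ we have $t\le\sigma/4$ and $2t\le\sqrt\varepsilon$. Lemma 3.2 now gives the result with $K=4L\sqrt N$. ∎

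Theorem 4.1 applies to the late iterates of Example 3.1. The restriction $\varepsilon\le c\sigma^2$ is natural for a theory of simple zeros: the simple zero $\xi=0$ of $\xi^2+\sigma\xi-(d-1)$ becomes double when $d$ changes from $1$ by $-\sigma^2/4$. We now drop this restriction.

## 5. ARBITRARY ZEROS

By the *degree* of a polynomial we mean its largest degree in a single variable. Suppose that we know an integer $n\ge1$ for which there exist polynomials $f^\sharp,A^\sharp$ of degree at most $n$ with

$$\|f-f^\sharp\|\le\varepsilon^2,\qquad\|A-A^\sharp\|\le\varepsilon\qquad\text{on }X.\tag{5.1}$$

The polynomials themselves are not known.

- If $F$ is a polynomial in $x$, then $n$ does not depend on $\varepsilon$.
- If $f$ and $A$ have bounded holomorphic extensions to a fixed complex neighborhood of $X$, truncated Chebyshev series give $n=O(\log(1/\varepsilon))$. The constant depends on the bound and the neighborhood. This is what we mean by the analytic case.
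- Under (2.4) alone, Jackson's theorem gives $n=O(1/\varepsilon)$.

Replacing $f$ by a polynomial proxy is a familiar idea (Boyd (2002)). An ordinary proxy has error $O(\varepsilon)$ in arbitrary directions. We construct one whose error, at every point and in every direction, is comparable to the rounding error allowed there.

We use two results on bit complexity. A rational solution of a feasible system of rational linear inequalities can be found in polynomial time (Khachiyan (1979)). For a fixed number of variables, real solvability of a system of rational polynomial inequalities can be decided in time polynomial in their number, degrees and coefficient lengths (Renegar (1992)).

The first lemma is classical (Ehlich and Zeller (1964)).

**Lemma 5.1**

There is a set $Y\subset X$ of $O(n^N)$ rational points such that $\max_X\|Q\|\le2\max_Y\|Q\|$ for every scalar or vector polynomial $Q$ of degree at most $n$.

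**Proof**

Choose $O(Nn)$ rationals in $[-1,1]$ whose arccosines come within $1/(2Nn)$ of every point of $[0,\pi]$. Let $Y$ be the corresponding product grid. By Bernstein's inequality, changing one angle by at most $1/(2Nn)$ changes $Q$ by at most $\max_X\|Q\|/(2N)$. Change the $N$ angles in turn. ∎

For a positive definite matrix function $S$ on $X$ put

$$\omega(x,y)=(y^TS(x)y)^{1/2},\qquad\|w\|_x=(w^TS(x)^{-1}w)^{1/2}=\max_{y\neq0}\frac{|y^Tw|}{\omega(x,y)}.$$

The next lemma applies to this weighted norm the device of taking Fekete points for a power of the polynomial (see Bloom, Bos, Calvi and Levenberg (2012)). The exchange procedure is that of Awerbuch and Kleinberg (2008).

**Lemma 5.2**

Let $S$ be a symmetric matrix polynomial of degree at most $2n$ with rational coefficients, and let $\varepsilon^2I\preceq S\preceq9I$ on $X$. One can compute $O(n^N\log^{2N-1}(2n))$ rational pairs $(x_i,y_i)$, with $x_i\in X$, such that

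$$\max_{x\in X}\|Q(x)\|_x\le2\max_i\frac{|y_i^TQ(x_i)|}{\omega(x_i,y_i)}$$

for every polynomial $Q:X\to\mathbb R^N$ of degree at most $n$. For fixed $N$, the time is polynomial in $n$, $\log(1/\varepsilon)$ and the length of $S$.

**Proof**

Let $Z=X\times\partial[-1,1]^N$. For an integer $k\geq1$ and $z=(x,y)\in Z$, let $\phi(z)\in\mathbb R^M$ list the functions

$$\xi^ay^b/\omega(x,y)^{2k},\qquad0\le a_j\le2kn,\quad|b|=2k.$$

Then $M\le(2kn+1)^N(2k+1)^{N-1}$ and $\|\phi\|_\infty\le\varepsilon^{-2k}$. Take the least $k$ with $6M\le4^k$. Then $k=O(\log(2n))$, and $M$ has the asserted order.

Given $Q$, let $\mu=\max_X\|Q(x)\|_x$ and let $\theta$ be the coefficient vector of $(y^TQ)^{2k}$. Then

$$\theta^T\phi(z)=(y^TQ(x)/\omega(x,y))^{2k},\qquad\max_Z\theta^T\phi=\mu^{2k}.$$

Since $\|Q\|\le3\mu$ on $X$, the Chebyshev coefficients of its components are at most $3\cdot2^N\mu$ in modulus. The monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. Hence

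$$\|\theta\|_1\le(\Gamma\mu)^{2k},\qquad\Gamma=N3^{N(n+1)+1}.$$

Start with the $M\times M$ matrix $W=\tau I$, where $\tau=\Gamma^{-2k}/6$. If $\|W^{-1}\phi\|_\infty<3$ on $Z$, stop. Otherwise find $z$ and $j$ with $|(W^{-1}\phi(z))_j|\ge2$, replace column $j$ of $W$ by $\phi(z)$, and repeat. Each exchange at least doubles $|\det W|$. This determinant starts at $\tau^M$ and never exceeds $(\sqrt M\varepsilon^{-2k})^M$, so the number of exchanges is polynomial.

At the end, column $j$ of $W$ is either $\tau e_j$ or some $\phi(z_i)$. These $z_i$ are our pairs. Expanding $\phi(z)$ in the columns gives

$$\mu^{2k}\le3M\max_i\theta^T\phi(z_i)+3\tau\|\theta\|_1\le3M\max_i\theta^T\phi(z_i)+\tfrac12\mu^{2k}.$$

Since $6M\le2^{2k}$, the inequality of the lemma follows.

It remains to bound the cost of one exchange. The stopping test consists of polynomial inequalities in $2N$ variables on the $2N$ boxes forming $Z$. By Cramer's rule and $|\det W|\ge\tau^M$, the logarithm of the Lipschitz constant of $W^{-1}\phi$ has a polynomial bound valid for all steps.

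If the test fails, bisect repeatedly, keeping a box on which $|(W^{-1}\phi)_j|\ge3$ is solvable. After a fixed polynomial number of bisections, any corner of the box serves as $z$. All numbers therefore keep polynomial length. ∎

**Algorithm 5.1**

(i) Compute values of $F$ and $\tilde A$ on $Y$. By linear programming, find polynomials $f_0,A_0$ of degree at most $n$ whose entries match the computed entries on $Y$ within $(K_A+3)\varepsilon$.

(ii) With the integer $a$ of (5.2) below, put

$$\rho^2=\|f_0\|^2+(2a+3)^2\varepsilon^2,\qquad S=A_0A_0^T+\rho^2I.$$

Find the pairs $(x_i,y_i)$ of Lemma 5.2, and rationals $\beta_i$ with $\sqrt3\le\beta_i/\omega(x_i,y_i)\le2$.

(iii) Compute values $g_i$ at the $x_i$. By linear programming, find a polynomial $P$ of degree at most $n$ with $|y_i^T(P(x_i)-g_i)|\le\varepsilon\beta_i$ for all $i$.

(iv) If $\|P(x)\|_x>9\varepsilon$ throughout $X$, report that there is no zero. Otherwise return a rational point of

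$$\mathcal Z=\{x\in X:\|P(x)\|_x\le10\varepsilon\}.\qquad ∎$$

**Theorem 5.1**

Assume (2.3), (2.4), (2.6) and (5.1), and let $\varepsilon$ be small. There is $C=C(N,m,K_A)$ such that the following hold.

(i) The set $\mathcal Z$ contains every zero of $f$ in $X$, and every point of $\mathcal Z$ is a $(19,C)$-solution.

(ii) Algorithm 5.1 either returns a $(19,C)$-solution or correctly reports that $f$ has no zero in $X$.

(iii) It uses $O(n^N\log^{2N-1}(2n))$ values of $F$ and $O(n^N)$ values of $\tilde A$. For fixed $N,m,K_A$, the remaining work is polynomial in $n$ and $\log(1/\varepsilon)$, in bit operations.

**Proof**

By Lemma 3.1(i) and (2.6), the pair $f^\sharp,A^\sharp$ is feasible in step (i). Apply Lemma 5.1 to the entries of $f_0-f^\sharp$ and $A_0-A^\sharp$. We get

$$\|f-f_0\|\le a\varepsilon,\qquad\|A-A_0\|\le a\varepsilon\qquad\text{on }X,\tag{5.2}$$

for an integer $a=a(N,m,K_A)$ known in advance. In particular $\varepsilon^2I\preceq S\preceq9I$ for small $\varepsilon$.

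Let $g$ be a computed value at $x$. By Lemma 3.1(i), (5.1) and (5.2), we have $g-f^\sharp=A_0u+r$ with $\|u\|\le\varepsilon$ and

$$\|r\|\le\varepsilon\|f_0\|+(2a+3)\varepsilon^2\le\sqrt2\,\varepsilon\rho.$$

The Cauchy–Schwarz inequality gives

$$|y^T(g-f^\sharp(x))|\le\varepsilon\|A_0^Ty\|+\sqrt2\,\varepsilon\rho\|y\|\le\sqrt3\,\varepsilon\,\omega(x,y).$$

So $f^\sharp$ is feasible in step (iii), and

$$|y_i^T(P-f^\sharp)(x_i)|\le4\varepsilon\,\omega(x_i,y_i)\qquad\text{for all }i.$$

Lemma 5.2 yields $\|P-f^\sharp\|_x\le8\varepsilon$ on $X$. Also $\|f-f^\sharp\|_x\le\varepsilon$, because $S\succeq\varepsilon^2I$. Thus

$$\|P(x)-f(x)\|_x\le9\varepsilon\qquad\text{for all }x\in X.\tag{5.3}$$

Every zero of $f$ therefore satisfies $\|P(x)\|_x\le9\varepsilon$.

Now let $x\in\mathcal Z$. By (5.3), $\|f(x)\|_x\le19\varepsilon$. Hence $\|f(x)\|\le57\varepsilon$ and $\rho(x)=O(\varepsilon)$. Put

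$$u=-A_0^TS^{-1}f,\qquad w=\rho S^{-1}f.$$

Then $\|u\|^2+\|w\|^2=\|f\|_x^2\le(19\varepsilon)^2$ and $f+A_0u=\rho w$. By (2.5) and (5.2),

$$\|\Phi(x,u)\|\le\rho\|w\|+a\varepsilon\|u\|+\tfrac12\|u\|^2=O(\varepsilon^2).$$

This proves (i) and (ii).

The evaluation counts follow from Lemmas 5.1 and 5.2, and both linear programs have polynomial size. In step (iv), $\|P(x)\|_x^2$ is a rational function with denominator $\det S\ge\varepsilon^{2N}$. The logarithm of its Lipschitz constant is polynomially bounded. So the test and the search can be done by bisection, as in Lemma 5.2. ∎

No inverse of $F_x'$ occurs in this theorem. For polynomial systems of fixed size and degree, the number of evaluations does not depend on the precision at all.

By Lemma 3.2, the result is a $(20,0)$-solution whenever the $N$th singular value of $A$ there is at least $(C+20)\varepsilon$. If $\|x\|\ge1$, this holds for $\|F_x'^{-1}\|$ up to order $1/\varepsilon$. It also holds at singular points if $F_d'$ supplies the missing directions with this margin.

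In the complex setting, assumption (2.1) alone can suffice.

**Corollary 5.2**

Let $X$ be a cube in $\mathbb C^N=\mathbb R^{2N}$. Let $F$ be holomorphic and bounded by $1$ on the $r$-neighborhood of $X\times\{d\}$ in $\mathbb C^N\times\mathbb C^m$. Suppose that the subroutine can be called throughout this neighborhood and satisfies (2.1).

Then, for small $\varepsilon$, conclusions (i) and (ii) of Theorem 5.1 are attained with $O(\log^{2N+1}(1/\varepsilon))$ values of $F$, no derivatives, and polylogarithmically many bit operations. All constants depend only on $N$, $m$, $r$ and a bound for $\|x\|$ and $\|d\|$.

**Proof**

Cauchy's estimates give (2.4) after division by a constant. As functions of the $2N$ real coordinates, $f$ and $A$ extend holomorphically and boundedly to a fixed neighborhood of the cube. So (5.1) holds with $n=O(\log(1/\varepsilon))$.

Approximate each partial derivative of $F$ by the trapezoidal rule for Cauchy's integral, with $\ell$ nodes on a circle of radius $r/2$. The quadrature error is $O(2^{-\ell})$. Each computed value has error $O(\varepsilon)$, and the weights have absolute sum $2/r$. Thus $\ell=O(\log(1/\varepsilon))$ gives (2.6). Apply Theorem 5.1 in real dimension $2N$. ∎

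## 6. METHODS USING ONLY FUNCTION VALUES

The data vector may be only a device of the error analysis, so that it can be neither varied nor differentiated against. In this section a method receives only the values (2.3), and does not know the shape of $V_2(x)$.

We first give a deterministic method. It combines piecewise linear approximation (Eaves (1971)) with bisection by topological degree (Kearfott (1979)). The count of values is as in Chen and Deng (2008).

**Theorem 6.1**

Assume (2.3) and (2.4), with $N\ge2$ and $\varepsilon\le1/7$. Suppose that $\|f\|>3\varepsilon$ on $\partial X$ and that $f$ has nonzero topological degree on $X$. Then a $(1,8)$-solution can be found deterministically from $O(\varepsilon^{1-N})$ computed values.

**Proof**

Take the coarsest dyadic subdivision of $X$ into cubes of diameter at most $\varepsilon$, and triangulate it without new vertices. Let $G$ be the piecewise linear interpolant of the computed values at the vertices. Each value is requested at most once; for the analysis, use $f$ at vertices never requested.

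Let $x=\sum\lambda_ix_i$ be a convex combination of the vertices of a simplex. By (2.4),

$$\Big\|\sum\lambda_if(x_i)-f(x)\Big\|\le\tfrac12\varepsilon^2,\qquad\|A(x_i)-A(x)\|\le\varepsilon,\qquad\|f(x_i)\|\le\|f(x)\|+\varepsilon.$$

Lemma 3.1(i) then gives $G(x)\in V_5(x)$. Hence every zero of $G$ is a $(1,8)$-solution. Also $\|G-f\|\le3\varepsilon$, so $G$ has nonzero degree on $X$.

Split the current cube into $2^N$ parts and evaluate $G$ on their boundaries. If $G$ vanishes on one of these boundaries, we are done. Otherwise the boundary values determine the degrees of the parts, whose sum is nonzero. Continue with a part of nonzero degree.

A cube of the last level contains a zero of $G$, and all its vertex values are known. The numbers of values per level form a geometric series with sum $O(\varepsilon^{1-N})$. ∎

Randomization reduces this number drastically. We assume that

$$\text{every continuous }G:X\to\mathbb R^N\text{ with }\max_X\|G-f\|\le16\varepsilon\text{ has a zero.}\tag{6.1}$$

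This is robustness in the sense of Franek and Krčál (2015). It holds if $f$ has nonzero degree on some open subset of $X$, and $\|f\|>16\varepsilon$ on the boundary of that subset. In particular it holds, for small enough $\varepsilon$, if the interior of $X$ contains a simple zero or an isolated zero of a holomorphic system.

**Theorem 6.2**

Assume (2.3), (2.4), (5.1) and (6.1), with $\varepsilon\le1/20$, and let $0<\eta<1$. There is a randomized method which uses

$$O\big(\eta^{-1}n^N\log(n/\varepsilon)\big)$$

computed values and returns a $(1,17)$-solution with probability at least $1-\eta$. The constant depends only on $N$.

**Proof**

We combine the halving method of Littlestone (1988), the weight doubling of Clarkson (1995), and assumption (6.1).

*Candidates.* Compute values $g$ on the set $Y$ of Lemma 5.1. Put $\tau=\varepsilon^2/(4N(2n+1)^N)$. Let $\Theta$ consist of all pairs $\theta=(p,S)$ such that:

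- $p$ is a vector polynomial of degree at most $n$, and $S$ is a symmetric matrix polynomial of degree at most $2n$;
- all their Chebyshev coefficients are integer multiples of $\tau$;
- $\|p\|\le2$ and $0\preceq S\preceq2I$ on $X$, and $\|p-g\|\le3\varepsilon$ on $Y$.

There are $O(n^N)$ coefficients, each bounded by $2^{N+1}$. Hence

$$H:=\max(1,\log_2|\Theta|)=O(n^N\log(n/\varepsilon)).$$

Round the coefficients of $f^\sharp$ and of $A^\sharp A^{\sharp T}+\frac12\varepsilon^2I$ to multiples of $\tau$. This gives $\theta^*=(p^*,S^*)$ with

$$\|p^*-f\|\le2\varepsilon^2,\qquad0\preceq S^*-A^\sharp A^{\sharp T}\preceq\varepsilon^2I.$$

By Lemma 3.1(i), $\theta^*\in\Theta$. Comparison of support functions shows that $(S^*)^{1/2}B$ and $AB$ have Hausdorff distance at most $2\varepsilon$.

Triangulate $X$ by simplices of diameter at most $\varepsilon^2$. For a simplex $T$ with barycenter $x_T$ define the convex set

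$$V_\theta(T)=p(x_T)+\varepsilon S(x_T)^{1/2}B+(\varepsilon\|p(x_T)\|+8\varepsilon^2)B.$$

For $x\in T$, compare $V_{\theta^*}(T)$ with $V_8(x)$. The centers differ by at most $3\varepsilon^2$, the ellipsoids by at most $2\varepsilon^2+\varepsilon^3$, and the radii by at most $3\varepsilon^3$. The sum is at most $6\varepsilon^2$, so

$$V_2(x)\subset V_{\theta^*}(T)\subset V_{14}(x).\tag{6.2}$$

For any $\theta\in\Theta$, Lemma 5.1 gives $\|p-p^*\|\le12\varepsilon$ on $X$. Since $(14+\sqrt2)\varepsilon+11\varepsilon^2\le16\varepsilon$,

$$V_\theta(T)\subset f(x)+16\varepsilon B\qquad(x\in T).\tag{6.3}$$

Say that $\theta$ *accepts* a vector $w$ at a vertex $x$ if $w\in V_\theta(T)$ for every $T$ containing $x$. By (6.2), $\theta^*$ accepts every computed value.

*The method.* Put $\gamma=\eta/(4(N+1))$ and $\ell=\lceil2H/\eta\rceil$. Give each candidate weight $1$, and let $\nu$ denote the current total weight. Start with an empty list, and repeat the following until the list has $\ell$ entries.

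(a) Suppose that at some vertex no vector is accepted by candidates of total weight at least $(1-\gamma)\nu$. Compute a value there. Give weight zero to every candidate which does not accept it.

(b) Otherwise choose, at every vertex, a vector accepted by weight at least $(1-\gamma)\nu$. By (6.3), the piecewise linear interpolant of these vectors is within $16\varepsilon$ of $f$. By (6.1) it vanishes somewhere in a simplex $T$. Append $x_T$ to the list. Double the weight of every $\theta$ with $0\notin V_\theta(T)$.

Finally, return a uniformly random entry of the list.

*Analysis.* The weight of $\theta^*$ never decreases. Step (a) multiplies $\nu$ by less than $1-\gamma$.

In step (b), a candidate which accepts all $N+1$ vectors at the vertices of $T$ has $0\in V_\theta(T)$, by convexity. So the doubled candidates have total weight at most $(N+1)\gamma\nu=\eta\nu/4$.

At any stage, let $q$ be the number of steps (a), and let $j$ be the number of list entries with $0\notin V_{\theta^*}(T)$. Then

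$$2^j\le\nu\le2^H\exp(\eta\ell/4-\gamma q).$$

Since $\eta\ell\le3H$, we get $q\le2H/\gamma$. This proves termination and the bound on the number of values. Also

$$j\le H+\frac{\eta\ell}{4\ln2}<\eta\ell.$$

Every other entry is a $(1,17)$-solution, by (6.2) and Lemma 3.1(ii). ∎

Randomness enters only after the last evaluation, so the theorem covers adaptively chosen rounding errors. The perturbation $u$ is no larger than the one allowed in a single evaluation. All tests in the method are decidable, but we claim no polylogarithmic bound on its running time.

## 7. LOWER BOUNDS

The bounds in this section concern real systems, and any errors permitted by (2.3) may occur. We take $x^c=(2,\dots,2)^T$. Both proofs construct different problems which produce the same computed information.

**Theorem 7.1**

There is an absolute constant $C_0>0$ with the following property. For each $K\ge1$ and all $\varepsilon$ small enough in terms of $K$, there are two cubic systems with $N=2$, $m=1$ such that:

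(i) both satisfy (2.4) and (6.1), and $\|f'(x)^{-1}\|=O(K/\varepsilon)$ on $X$;

(ii) they have the same derivatives and admit the same computed values, even at neighboring data;

(iii) no point is a $(K,C_0)$-solution of both.

**Proof**

Let $d=1$, $\sigma=\varepsilon/(80K)$, $h(t)=t^3+\sigma t$, and

$$F_\pm(x;d)=\big(\xi_1-(d-1),\ \ h(\xi_2)\pm\varepsilon^2/2\big)^T.$$

After division by an absolute constant $\Lambda$, (i) holds. Take $C_0=1/(4\Lambda)$.

At any call with data at least $1/2$, choose $\Delta d\in\{-\varepsilon/2,\varepsilon/2\}$ so that the first component $w$ has $|w|\ge\varepsilon/2$. Let the only nonzero entry of $E$ be $E_{21}=\mp\varepsilon^2/(2w)$. Then $\|E\|\le\varepsilon$, and the computed value is $(w,h(\xi_2))^T$ for both systems. This proves (ii).

Suppose that $x$ is a $(K,C_0)$-solution of both. Since $\|x\|\le5$, there are $t_\pm$ within $5K\varepsilon$ of $\xi_2$ with

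$$h(t_+)\le-\varepsilon^2/4,\qquad h(t_-)\ge\varepsilon^2/4.$$

Then $t_+<0<t_-\le10K\varepsilon$. Hence $h(t_-)\le(10K\varepsilon)^3+\varepsilon^2/8<\varepsilon^2/4$, a contradiction. ∎

Thus any method, randomized or not, fails on one of the two systems with probability at least $1/2$. The residual $O(\varepsilon^2)$ in Theorems 5.1, 6.1 and 6.2 cannot in general be replaced by $o(\varepsilon^2)$. The range $\|F_x'^{-1}\|=O(1/\varepsilon)$ for residual zero is also of optimal order.

For the second bound we use a result of Chen and Deng (2008), which sharpens Hirsch, Papadimitriou and Vavasis (1989). For each $N\ge2$ there is $L$ with the following property. A deterministic algorithm which finds $y$ with $\|\Psi(y)-y\|\le\eta$ for every $L$-Lipschitz self-map $\Psi$ of $[-1,1]^N$ needs $\Omega(\eta^{1-N})$ values of $\Psi$ in the worst case, as $\eta\to0$.

**Theorem 7.2**

Fix $N\ge2$, $K$ and $C$. Consider systems with $m=N^2$ which are cubic in $x$, affine in $d$, satisfy (2.4), have $\|f\|>16\varepsilon$ on $\partial X$, and have topological degree one. Let a deterministic method receive only the values (2.3) and exact derivatives of $f$. If it always returns a $(K,C)$-solution, it needs $\Omega(\varepsilon^{1-N})$ values in the worst case, as $\varepsilon\to0$.

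**Proof**

Let $\Psi$ be an $L$-Lipschitz self-map of $[-1,1]^N$, and let $\pi$ be the nearest-point projection onto this cube. Write $\xi^3$ for the componentwise cube. For $0<r\le1/2$ put

$$k(\xi)=\Psi(\pi(\xi^3/r^3)).$$

This map has Lipschitz constant $3L/r$.

The data form a matrix $D$, with given value $D=I$. For $z\in[-1,1]^N$ define

$$F_z(x;D)=40\varepsilon\,(\xi^3-r^3k(z))+\lambda(D-I)(\xi-z).$$

Choose $\lambda=\lambda(N)>0$ so that (2.4) holds for small $\varepsilon$. Then choose $r$ with $120r^2L\le\lambda$.

On a face $\xi_j=\pm1$, the $j$th component of $F_z(x;I)$ has the sign of $\xi_j$ and modulus at least $35\varepsilon$. So every $F_z$ belongs to the class. Its derivatives in $x$ at $D=I$ depend on neither $z$ nor $\Psi$.

Answer a call at $x$ by

$$g(\xi)=40\varepsilon\,(\xi^3-r^3k(\xi)),$$

at the cost of one value of $\Psi$. For every $z$,

$$\|g(\xi)-F_z(x;I)\|\le120\,\varepsilon r^2L\|\xi-z\|\le\lambda\varepsilon\|\xi-z\|.$$

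Hence $g(\xi)=F_z(x;I+\Delta D)$ for a matrix $\Delta D$ of rank at most one with $\|\Delta D\|_F\le\varepsilon$. The answers are therefore admissible for all $z$ simultaneously.

Let $\hat x$ be the output and take $z=\hat\xi$. The method must return a $(K,C)$-solution of $F_z$. For perturbations $\delta x,\delta D$ of size $O(\varepsilon)$,

$$F_z(\hat x+\delta x;I+\delta D)=g(\hat\xi)+40\varepsilon\big((\hat\xi+\delta x)^3-\hat\xi^3\big)+\lambda\,\delta D\,\delta x=g(\hat\xi)+O(\varepsilon^2),$$

with constants now depending also on $K$ and $C$. So $g(\hat\xi)=O(\varepsilon^2)$. For $y=\hat\xi^3/r^3$ this says $\|y-\Psi(\pi y)\|=O(\varepsilon)$.

Since $\pi$ is nonexpansive and fixes $\Psi(\pi y)$, we get $\|\pi y-\Psi(\pi y)\|=O(\varepsilon)$. The quoted lower bound completes the proof. ∎

On the class of Theorem 7.2 the three kinds of methods can be compared directly. With the information used by Newton iteration, deterministic uniform well-behavior costs $\Theta(\varepsilon^{1-N})$ values, by Theorems 6.1 and 7.2. With a fixed failure probability, $O(\log(1/\varepsilon))$ values suffice, by Theorem 6.2. With a computed $F_d'$ as well, a bounded number suffices, by Theorem 5.1.
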